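# Adaptive Sensing of Dynamic Targets Whose Tracks Cross

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the amplitudes of randomly moving targets can be estimated under a sensing budget when the targets can trade places. In the framework of Newstadt, Wei and Hero, an oracle that knows the target locations drives the error to zero and gains a factor of about $1/p_0$ over uniform sensing, where $p_0$ is the target density. That analysis follows each target by its identity, which the locations no longer reveal once tracks cross. We find the steady-state mean squared error in this case, up to constant factors, for all $p_0$ and all signal-to-noise ratios $s\ge1$. Uniform sensing has error $p_0s^{-3/2}$, and no allocation based on locations alone improves the exponent $3/2$. The optimal adaptive error is $p_0^7s^{-3}$ on a line, $p_0^4s^{-2}/\log^2(2s/p_0^2)$ in the plane, and $p_0^4s^{-2}$ in higher dimensions. The gain from adaptation therefore (a) is of much larger order than $1/p_0$; (b) grows without bound in $s$; and (c) persists when the scene is not sparse at all.

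## I. Introduction

Adaptive sensing is usually explained by sparsity. If a fraction $p_0$ of the cells contain targets, a sensor that has found them can give each one $1/p_0$ times its uniform share of effort. Bashan et al. [2] optimized two-stage policies of this kind, and Wei and Hero [3] showed that their gain approaches that of an oracle at high signal-to-noise ratio (SNR). Arias-Castro et al. [4] proved general limits on adaptive estimation of static sparse signals.

Newstadt, Wei and Hero [1] carried this framework over to targets that perform random walks. Their benchmark is an *omniscient* policy, which knows the set of occupied cells at all times and divides the budget equally among them. For constant amplitudes, its cost decays like $1/t$ and its gain tends to about $1/p_0$. The underlying variance recursion attaches every past measurement to the correct target. This is justified when tracks do not cross, a condition that [1] states and does not try to relax.

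We ask what omniscience is worth when tracks do cross. Two adjacent targets may or may not have traded places, and the occupied set is the same either way. The sensor can tell them apart only by their amplitudes, which are the quantities it is trying to estimate.

Such ambiguities are the subject of identity management [7], [8], which is mainly concerned with representing and updating the posterior. Kunisky and Niles-Weed [9] found thresholds for matching two snapshots of unlabeled particles. Anagnostopoulos et al. [10] maintain a randomly changing ranking using noiseless comparisons. Castro and Tánczos [5] treat adaptive detection of a changing sparse signal, and McCulloch and Nahum [6] study Bayesian tracking of a single diffusing target. To our knowledge, the tradeoff between effort and amplitude error for crossing targets has not been determined.

In this paper we determine it up to constants in every dimension. The scale of the answer can be guessed as follows. A target meets partners with amplitude gap in $[v,v+dv]$ at rate about $p_0\,dv$, and resolving such a meeting costs about $v^{-2}$. A budget of $s/p_0$ per target thus resolves all gaps above $\varepsilon=p_0^2/s$. In dimension three and higher, the unresolved meetings accumulate until a typical amplitude is uncertain by $\varepsilon$. On a line, a target meets the same partners repeatedly, so one delayed measurement can settle many meetings, and the squared error is only $p_0\varepsilon^3$.

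Several ingredients are borrowed. Effort that scales with an inverse squared gap is familiar from best-arm identification [11], and deferred association from multiple hypothesis tracking [12]. Our converse is an Assouad-type argument as in [4]. We also use the I-MMSE identity [13] and the last-visit counting of Dvoretzky and Erdős [14].

Section II gives the model and Section III the policy. Section IV states the performance bounds, and Section V discusses their limitations. Proofs are in the appendices.

## II. Problem formulation

We use the notation of [1], with unit noise variance, constant amplitudes, and no births or deaths. The scene is the torus $\mathbb Z_L^d$ with graph distance and $Q=L^d$ cells. Initially each cell holds a target independently with probability $p_0\in(0,1]$. Let $\Psi(t)$ be the set of occupied cells and $\theta_i(t)$ the amplitude in cell $i$, which is zero if the cell is vacant. We write $\theta_a$ for the amplitude of target $a$.

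**Assumption 1.** Target amplitudes are i.i.d. with a density $f$ that is bounded, is bounded away from zero on some interval, and has all moments finite.

This includes the Gaussian prior of [1]. The next assumption makes single occupancy hold exactly.

**Assumption 2.** At each stage a random matching of the lattice is drawn. On each matched edge, an independent coin with bias $q\in(0,1)$ decides whether the two cells exchange contents. The matching is produced from fresh i.i.d. marks by a fixed finite-range rule that commutes with translations. Its law is invariant under lattice symmetries, and each edge is matched with probability $\nu>0$.

For example, each cell may point to a random neighbor, with mutual pointers matched. Every target then performs exactly the walk of [1], with holding probability $\pi_0=1-2d\nu q$. We regard vacancies as particles too. Given the motion, the types of the particles (vacancy, or target with its amplitude) are i.i.d.

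The observations and the budget are
$$y_i(t)=\sqrt{\lambda_i(t)}\,\theta_i(t)+n_i(t),\qquad \sum_i\lambda_i(t)\le sQ,\tag{1}$$
where the $n_i(t)$ are independent standard Gaussians and $s\ge1$ is the SNR. An *omniscient policy* chooses $\lambda(t)$ from $\mathcal O=(\Psi(t))_{t\ge0}$, the earlier observations, and private randomness. The estimates $\hat\theta_i(t)$ may also use the observations of stage $t$. Matchings and coins are not observed.

The steady-state mean squared error (MSE) of a policy, with its best estimator, is
$$D(\lambda)=\limsup_{Q\to\infty}\,\limsup_{T\to\infty}\frac1{p_0QT}\sum_{t=1}^T\mathbb E\sum_{i\in\Psi(t)}\big(\hat\theta_i(t)-\theta_i(t)\big)^2 .$$
Let $D^*$ be the infimum of $D$ over omniscient policies. Our lower bounds also hold with $\liminf$.

Throughout, $\varepsilon=p_0^2/s$, so that $\sqrt\varepsilon\le p_0$. The constants $c,C$ and those implicit in $\asymp$ depend only on $d$, $f$, $q$ and the matching rule. Two particles *meet* at stage $t$ if they are within distance two at stage $t-1$.

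## III. Sensing policy for crossing targets

The policy has a small resolution parameter $\delta\le p_0$. Set
$$\ell=\log(1/\delta),\qquad \eta=\delta^{0.9},\qquad w(x)=\min(1,|x|^{-3/2}),$$
and let $m=2^{k_0}$ be the largest power of two with $m^d\le\delta^{-0.01}$.

A *reading* with effort $\lambda$ is the amplitude plus $Z/\sqrt\lambda$, with $Z$ standard Gaussian. Efforts requested for different purposes are added. Using private Gaussian noise, the resulting observation is split into independent readings, one for each purpose. Probing *every target* means probing all cells within distance one of $\Psi(t-1)$. Final estimates are clipped to $[-1/\delta,1/\delta]$.

### A. Records and labels

The policy runs in *epochs* with stages $0,\dots,n$. Each epoch starts from scratch at the last stage of the previous one and is divided into *blocks* of $m$ stages. At the start of a block, the cell of each target $a$ carries a *record* $r_a$, which estimates $\theta_a$.

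Two targets are *nearby* if they start the block within distance $2m$. They are *twins* if also $|r_a-r_b|\le\eta$. A component of the twin graph is a *single*, a *couple* or a *crowd* according as it has one, two or more members.

At each stage of the block, for each ordered nearby pair $(a,b)$, we add effort
$$100\,\ell^2/\max(|r_a-r_b|,\eta)^2\tag{2}$$
to all cells within distance $m$ of the starting cell of $a$. Each occupied cell then considers the targets that started within distance $m$ of it. Its *label* is the one whose record is closest to its reading, and its default estimate is that record.

With very high probability, the label is the true target or one of its twins. The two cells of a couple are then known, and its members can be followed by continuity through any stages in which they do not meet. To *probe a couple* is to probe all cells within distance one of its two cells at the previous stage. If the labels of a couple are inconsistent with this picture, the steps for that couple are skipped and the defaults are used.

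### B. Updates in dimension $d\ge2$

Let $R(j)$ be the expected number of distinct particles matched with a given particle during $j$ stages on $\mathbb Z^d$. An epoch has $J=\lceil 1/(p_0\delta R(m))\rceil$ blocks. At stage $0$, every target is probed with effort $\delta^{-2}$ to create its record. Records are updated at the last stage of each block:

1. Singles, and couples that did not meet in the block, keep their records.
2. For each member of a crowd, all cells within distance $m$ of its starting cell are probed with effort $\delta^{-2}$. Cells labeled by the crowd adopt their readings.
3. For a couple that met, let $g$ be its record gap. With probability $w(g/\delta)$ it is probed with effort $\delta^{-2}$, and both cells adopt their readings. Otherwise it is probed with effort $w(g/\delta)\delta^{-2}$. Each cell then adopts whichever of the couple's two records is within $g/4$ of its reading, or the reading itself if neither is.

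The randomization in step 3 ties the rate at which errors are erased to the rate at which they are created. This is what avoids a logarithmic loss.

### C. Updates in dimension $d=1$

Put $\delta_k=\delta2^{-k/4}$ and $h_k=\ell2^{k/2}$. The epoch length $n=2^{k_1}$ is the largest power of two not exceeding $(p_0\delta)^{-3}$. At stage $0$, every target is probed with effort $(\ell/\delta_{k_1})^2$ to create its record.

*Records.* Let $t<n$ be an odd multiple of $2^k$ with $k\ge k_0$. The records at $t$ are built from those at the parent stage $t'=t-2^k$. Let $\gamma_a$ be the minimum of $\max(\delta_k,|r_a-r_b|)$ over the other targets $b$ within distance $2h_k$ of $a$ at $t'$, with $\gamma_a=\infty$ if there are none.

1. At stage $t-1$, probe every target with effort $2^{2k/3}$. *Flag* an occupied cell for $a$ if it lies within $h_k$ of the position of $a$ at $t'$ and its reading is within $\ell2^{-k/3}+\delta_k$ of $r_a$.
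2. At stage $t$, for each $a$, add effort $(10\ell/\gamma_a)^2$ to all cells within distance one of a cell flagged for $a$.
3. Each occupied cell considers the targets that were within $h_k$ of it at $t'$, and finds the one, $b$, whose record is closest to its reading. It adopts $r_b$ if $\gamma_b>10\delta_k$, and its reading otherwise.

*Estimates.* Consider a couple with record gap $g$. For each $k\le k_0$ and each dyadic interval of $2^k$ stages of the block in which the couple meets, probe it at the last stage of that interval with effort
$$\psi_k(g)=\delta_k^{-2}\,w(g/\delta_k).$$
This probe assigns the larger record to the cell with the larger reading.

To estimate at stage $t$, split the elapsed part of the block into dyadic intervals by binary expansion. Take the assignment from the last of these intervals in which the couple met, or the initial assignment if there is none, and carry it forward by continuity. Singles and crowds use the default estimate.

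## IV. Performance bounds

### A. Allocations without feedback

Let $\lambda^u$ give effort $s$ to every cell. Let $\lambda^o$ be the omniscient allocation of [1], which gives $sQ/|\Psi(t)|$ to every target. Both may use $\mathcal O$ for estimation.

**Proposition 1.** *We have $D(\lambda^u)\asymp p_0s^{-3/2}$ and $D(\lambda^o)\asymp p_0(p_0/s)^{3/2}$. Every omniscient policy whose allocation ignores the observations has $D\ge c\,p_0\varepsilon^{3/2}$.*

*Proof:* See Appendix A. ∎

### B. A lower bound for all policies

Dimension enters through the number of distinct partners of a particle. Let $K_n$ be the number of distinct particles matched with it in $n$ stages, so that $R(n)=\mathbb EK_n$. Let $K_n'$ be the number that it meets. For fixed $n$, these have the same laws on a large torus as on $\mathbb Z^d$.

**Lemma 1.** *The order of $R(n)$ is $\sqrt n$ for $d=1$, $n/\log(2n)$ for $d=2$, and $n$ for $d\ge3$. Moreover $\mathbb EK_n^2\le CR(n)^2$ and $\mathbb EK_n'\le CR(n)$.*

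*Proof:* See Appendix B. ∎

**Proposition 2.** *For each $A>0$ there is $c_A>0$ such that*
$$D^*\ge c_A\,p_0\,\varepsilon^3R(n)^4/n^3\qquad\text{whenever } p_0\varepsilon R(n)^2\le An .$$

*Proof:* See Appendix C. ∎

### C. The optimal error

**Proposition 3.** *Let $\delta\le\min(c,p_0)$. Averaged over an epoch, the policy of Section III satisfies the following upper bounds.*

| | Mean effort per target per stage | MSE per target |
|---|---|---|
| $d=1$ | $Cp_0/\delta$ | $Cp_0\delta^3$ |
| $d=2$ | $Cp_0/(\delta\ell)$ | $C\delta^2$ |
| $d\ge3$ | $Cp_0/\delta$ | $C\delta^2$ |

*Proof:* See Appendix D. ∎

**Lemma 2.** *If this mean effort is at most $s/(2p_0)$, the policy can be modified to satisfy the budget (1) surely at every stage, with $D$ at most the same MSE bound.*

*Proof:* See Appendix E. ∎

**Theorem 1.** *Under Assumptions 1 and 2, uniformly in $p_0\in(0,1]$ and $s\ge1$,*
$$D^*\asymp\begin{cases}p_0\,\varepsilon^3,& d=1,\\ \varepsilon^2/\log^2(2/\varepsilon),& d=2,\\ \varepsilon^2,& d\ge3,\end{cases}\qquad \varepsilon=p_0^2/s .$$

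*Proof:* For the lower bounds, apply Proposition 2 and Lemma 1 with
$$n=1,\qquad n=\lceil\log^2(2/\varepsilon)/(p_0\varepsilon)\rceil,\qquad n=\lceil1/(p_0\varepsilon)\rceil,$$
respectively. In the second case $\log(2n)\asymp\log(2/\varepsilon)$, because $p_0\ge\sqrt\varepsilon$.

For the upper bounds, apply Proposition 3 and Lemma 2 with $\delta=C\varepsilon$ if $d\ne2$, and with $\delta=C\varepsilon/\log(2/\varepsilon)$ if $d=2$. For small $\varepsilon$ these choices satisfy $\delta\le\min(c,p_0)$. For the remaining $\varepsilon$ the claimed rates are of order one, and the estimate zero suffices. ∎

The orders of the gains $D(\lambda^u)/D(\lambda)$ are therefore as follows.

| Setting | Gain |
|---|---|
| Identities known [1, Prop. 1] | $p_0^{-1}$ |
| Tracks cross, allocation $\lambda^o$ | $p_0^{-3/2}$ |
| Tracks cross, optimal policy, $d=1$ | $s^{3/2}p_0^{-6}$ |
| Tracks cross, optimal policy, $d=2$ | $s^{1/2}p_0^{-3}\log^2(2s/p_0^2)$ |
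| Tracks cross, optimal policy, $d\ge3$ | $s^{1/2}p_0^{-3}$ |

### D. Removing the oracle

When $p_0=1$ the oracle carries no information, yet the gain is still unbounded in $s$. For sparse scenes the oracle can be dropped if targets are not arbitrarily faint.

**Corollary 1.** *Suppose that $f$ vanishes near zero and $s\ge\log^2(2/\varepsilon)$. Then the rates of Theorem 1 are attained with no access to $\mathcal O$.*

*Proof:* See Appendix E. ∎

For such priors and fixed $p_0$, a policy with no oracle beats $\lambda^o$ by a factor that tends to infinity with the SNR.

## V. Discussion and future work

When tracks cross, dividing the budget equally among correctly located targets is far from optimal. Effort should go to the rare meetings between targets of similar amplitude. This does not contradict [1], whose bounds concern a surrogate cost that carries each target's precision along its true track.

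Our results concern large scenes and long horizons, and we have not tried to make the constants practical. They also require that targets can pass one another. On a line with blocking, order alone would reveal identity.

Questions left open include the leading constants, the error without an oracle when the prior has mass near zero, and the effect of drifting or complex amplitudes.

## Appendix A: Proof of Proposition 1

If $\xi_1,\dots,\xi_N$ are independent Bernoulli($q$) variables and $Y$ is any observation, then
$$\sum_j\mathbb E\operatorname{var}(\xi_j\mid Y)\ge Nq(1-q)-\tfrac12I(\xi;Y).\tag{3}$$
Indeed, Pinsker's inequality gives $\mathbb E(\mathbb E[\xi_j\mid Y]-q)^2\le I(\xi_j;Y)/2$, and independence gives $\sum_jI(\xi_j;Y)\le I(\xi;Y)$.

*Lower bounds.* Reveal the initial state, all matchings, and all coins except those of stage $t$ on edges joining two targets. These data determine $\mathcal O$. Consider such an edge, with amplitude gap $v$ and total effort $\lambda_e$ on its ends. The observations carry at most $\lambda_ev^2/2$ nats about its coin. By (3), the squared error on the edge is at least $v^2\big(q(1-q)-\lambda_ev^2/4\big)^+$.

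Without feedback, $\lambda_e$ is independent of $v$, whose density is bounded below near zero. Averaging over $v$ gives at least $c(1+\lambda_e)^{-3/2}$. The mean number of such edges is $d\nu p_0^2Q$.

For $\lambda^u$ we have $\lambda_e=2s$, and for $\lambda^o$ we have $\lambda_e\to2s/p_0$ in probability as $Q\to\infty$. In general $\sum_e\lambda_e\le sQ$, and Jensen's inequality gives $D\ge cp_0(1+C/\varepsilon)^{-3/2}$.

*Upper bounds.* Condition on $\mathcal O$, so that each target receives a fixed effort $\bar\lambda$. Let $\Pi_t:\Psi(t-1)\to\Psi(t)$ be the bijection describing the moves. The $\Pi_t$ are conditionally independent of each other and of $\theta(0)$. Write $S=(\theta(0),\Pi_1,\dots,\Pi_T)$ and let $Y^t$ denote the observations through stage $t$. Then
$$I(S;Y^T)\le\sum_tH(\Pi_t)+\tfrac12|\Psi(0)|\log\big(1+\bar\lambda T\operatorname{var}\theta_a\big).\tag{4}$$

Split the observations of stage $t$ into independent halves $Y_t'$ and $Y_t''$, each of effort $\bar\lambda/2$. The first half satisfies
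$$I(S;Y_t'\mid Y^{t-1})\ge I(\Pi_t;Y_t'\mid\theta(t-1),Y^{t-1})\ge H(\Pi_t)-H(\Pi_t\mid\theta(t-1),Y_t').$$

For the second half we use the identity of [13]: if $X$ is a square-integrable vector and $Z$ is an independent standard Gaussian vector, then $I(X;\sqrt\lambda X+Z)=\frac12\int_0^\lambda\operatorname{mmse}(u)\,du$, and the integrand is nonincreasing. Hence
$$I(S;Y_t''\mid Y^{t-1},Y_t')\ge\bar\lambda\mathcal E_t/4,$$
where $\mathcal E_t$ is the minimum total MSE at stage $t$. The chain rule and (4) give
$$\frac{\bar\lambda}4\sum_t\mathcal E_t\le\sum_tH(\Pi_t\mid\theta(t-1),Y_t')+o(T).\tag{5}$$

For finitely many hypotheses with densities $f_j$, the inequality $\log(1+x)\le\sqrt x$ bounds the conditional entropy of the hypothesis by $\sum_{j\ne j'}\int\sqrt{f_jf_{j'}}$, whatever the prior. Apply this to the origin $\Pi_t^{-1}(i)$ of each occupied cell $i$. Each pair $j,j'$ of possible origins contributes
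$$\mathbb E\exp\!\big(-\bar\lambda(\theta_j(t-1)-\theta_{j'}(t-1))^2/16\big)\le C\bar\lambda^{-1/2}.$$
The mean number of these terms per stage is at most $Cp_0^2Q$. Now average (5) over $\mathcal O$, with $1/\bar\lambda=1/s$ or $1/\bar\lambda=|\Psi(0)|/(sQ)$. The latter converges boundedly in probability to $p_0/s$, and both upper bounds follow. ∎

## Appendix B: Proof of Lemma 1

The difference of the positions of two particles is a Markov chain on $\mathbb Z^d\setminus\{0\}$. Its kernel $P$ is symmetric, because each stage applies an involution with translation-invariant law. Its jumps have length at most two, and their probabilities take finitely many values. It holds with probability at least $(1-q)^2$. Every nearest-neighbor step within the state space, and every jump $z\to-z$ with $|z|=1$, has probability at least $\nu q(1-q)$.

The associated weighted graph thus has controlled weights and is roughly isometric to $\mathbb Z^d$. Such graphs satisfy two-sided Gaussian heat kernel bounds [15], [16]. We need only the consequences $P^t(z,z')\le Ct^{-d/2}$ and $P^t(z,z)\ge ct^{-d/2}$ for $t\ge1$.

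By lattice symmetry, the stages at which a given pair is matched form a renewal process. Its renewal sequence satisfies $u_0=1$ and $u_t\asymp t^{-d/2}$. Let $\rho_j$ be the probability of no renewal in the $j$ stages following a renewal. Decomposing at the last renewal gives $\sum_{i\le j}u_i\rho_{j-i}=1$. Summing over $j<n$ and over $j<2n$ yields
$$n\le\Big(\sum_{i<n}u_i\Big)\Big(\sum_{j<n}\rho_j\Big)\le2n .$$
Counting each partner at its last match gives $R(n)=2d\nu\sum_{j<n}\rho_j$, and the three orders follow.

After each new partner, the conditional mean number of further new partners is at most $R(n)$. Hence $\mathbb E\binom{K_n}2\le R(n)^2$, which suffices because $R(n)\ge2d\nu$. Finally, a pair that meets is matched at that stage or the next with conditional probability at least $c$. Therefore $c\,\mathbb EK_n'\le R(n+1)\le CR(n)$. ∎

## Appendix C: Proof of Proposition 2

Let $\delta=c_1\varepsilon R(n)/n$, with $c_1$ small in terms of $A$. Then $p_0\delta R(n)\le c_1A$. Choose order $1/\delta$ disjoint bins of width $3\delta$ in an interval on which $f$ is bounded below.

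Fix a window of $n$ stages ending at $t$. Call a pair of targets *isolated* if:

- the two are matched during the window;
- their amplitudes lie in one bin and differ by at least $\delta$; and
- neither is matched during the window with a third target from that bin.

Let $N$ be the number of isolated pairs. Write $a\sim b$ if particles $a$ and $b$ are matched in the window, and let $K^a$ be the number of partners of $a$. Since types are i.i.d. given the motion, a union bound and Lemma 1 give
$$\begin{aligned}\mathbb EN&\ge c\,\delta^{-1}(p_0\delta)^2\,\mathbb E\sum_a\sum_{b\sim a}\big(1-Cp_0\delta(K^a+K^b)\big)\\&=c\,p_0^2\delta Q\big(R(n)-2Cp_0\delta\,\mathbb EK_n^2\big)\ \ge\ c'p_0^2\delta R(n)Q .\end{aligned}$$

For each isolated pair, hide the coin at its first match in the window. Let $\mathcal G$ reveal the initial state, all matchings, all other coins, the places of the hidden coins, the private randomness, and the noise before the window.

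Flipping a hidden coin exchanges the later paths of its two targets and changes no other path. It therefore preserves $\mathcal O$, the set of isolated pairs, and the places of the hidden coins. It follows that, given $\mathcal G$, the hidden coins $\xi$ are independent Bernoulli($q$). Each one decides the order of two known amplitudes in two known cells at stage $t$.

Given $\mathcal G$, every cell amplitude in the window is known to within $3\delta$. Compare the law of the observations with their law under a fixed value of $\xi$, using the same policy. The chain rule for relative entropy and (1) give
$$I(\xi;Y^t\mid\mathcal G)\le\tfrac12(3\delta)^2nsQ .$$
By (3), the total MSE at stage $t$ is at least
$$\delta^2\big(q(1-q)\,\mathbb EN-3\delta^2nsQ\big).$$
Since $\delta ns=c_1p_0^2R(n)$, the second term is at most half the first for small $c_1$. Dividing by $p_0Q$ gives $D\ge cp_0R(n)\delta^3$, as claimed. ∎

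## Appendix D: Proof of Proposition 3

Expectations refer to a typical target $a$: we sum over targets and divide by $p_0Q$. For $\phi\ge0$ and any interval of $j$ stages, Lemma 1 and the boundedness of $f$ give
$$\mathbb E\sum_{\text{targets }b\text{ met by }a}\phi(\theta_a-\theta_b)\le Cp_0R(j)\int\phi .\tag{6}$$
When $b$ ranges over a ball around $a$, the same bound holds with $R(j)$ replaced by the number of cells in the ball. We also use
$$w(x)\le(1+A)^{3/2}w(x')\quad\text{if }\big||x|-|x'|\big|\le A.\tag{7}$$

### 1) Reduction to bounded noise

Since $p_0\ge\delta$, the epoch length, the range of each rule, and the effort and number of readings per cell are at most $\delta^{-C}$, whatever the data. The error of a target and the effort charged to it thus depend on at most $\delta^{-C}$ noise variables and particle paths.

Outside an event of probability $\delta^{-C}e^{-\ell^2/2}$, all these noises satisfy $|Z|\le\ell$. For $d=1$, Azuma's maximal inequality lets us require in addition that none of these paths moves more than $h_k$ within any interval of $2^k$ stages. Because estimates are clipped and $f$ has all moments, the exceptional event and the clipping contribute $O(\delta^{10})$ to the mean error and effort.

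We may therefore ignore clipping and replace each $Z$ by $Z\mathbf 1\{|Z|\le\ell\}$, which is still symmetric and 1-sub-Gaussian. For $d=1$ we derive bounds on the event that the displacement limits hold, and then average their right sides without restriction.

### 2) Labels

Suppose all record errors at the start of a block are at most $\eta/10$. Parts 3 and 4 verify this. Let $b$ be nearby to $a$, with record gap $g$. By (2), the reading in the cell holding $a$ is within $\max(g,\eta)/5$ of $r_a$. If $g>\eta$, it is closer to $r_a$ than to $r_b$. Every competing candidate is nearby to $a$, so the label is $a$ or a twin of $a$.

We have $|\theta_a-\theta_b|\le2\max(g,\eta)$. The mean labeling effort per stage is therefore at most
$$Cp_0m^{2d}\ell^2/\eta\le Cp_0\ell^2\delta^{-0.92},$$
which is within the claimed bounds. A member of a crowd belongs to a connected triple in the twin graph, so
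$$\Pr(a\text{ has a twin})\le Cp_0\delta^{0.89},\qquad \Pr(a\text{ is in a crowd})\le Cp_0\delta^{1.78}.\tag{8}$$

### 3) Dimension $d\ge2$

Let $\delta e_j$ be the record error of $a$ at the start of block $j$. Consider the second branch of step 3, where $x=g/\delta>1$ and the reading has noise $\zeta=\delta x^{3/4}Z$.

If $|\zeta|\le g/8$, the absolute error cannot increase. Indeed, the partner's record is adopted only if it is within $3g/8$ of $\theta_a$, and then the old error was at least $5g/8$. The reading is adopted only if the old error exceeded $g/8$.

If $|\zeta|>g/8$, the new error is at most $|\zeta|+g/4\le3|\zeta|$. This case requires $x^{1/4}<8\ell$. By induction, all record errors stay below $C\delta\ell^4\le\eta/10$, as part 2 requires.

Let $w_j=w(x)$ if $a$ is in a couple that met in block $j$, and let $w_j=0$ otherwise. Set
$$C_0=1+\sup_{x\ge1}9x^3\,\mathbb E\big[Z^2;|Z|>x^{1/4}/8\big]<\infty,$$
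where $Z$ is standard Gaussian. The cases above give
$$\mathbb Ee_{j+1}^2\le\mathbb E[(1-w_j)e_j^2]+C_0\,\mathbb Ew_j+\Pr(a\text{ is in a crowd in block }j).$$
By (8), the last terms sum over the epoch to at most $C\delta^{0.78}\le1$. With $W=\sum_{j<J}\mathbb Ew_j$ and $\mathbb Ee_0^2\le1$, we obtain
$$\mathbb Ee_j^2+\sum_{i<j}\mathbb E[w_ie_i^2]\le2+C_0W,\qquad j\le J.\tag{9}$$

It remains to bound $W$. We cannot apply (6) directly, because $w_j$ depends on records and these are not independent. Let $\tilde e_j$ be the normalized error of the partner. Both members of a couple have the same $w_j$, so (9) gives
$$\sum_j\mathbb E\big[w_j(e_j^2+\tilde e_j^2)\big]\le4+2C_0W .$$
The part of $W$ on which $e_j^2+\tilde e_j^2>4C_0$ is thus at most $1+W/2$. On the rest, (7) gives $w_j\le Cw((\theta_a-\theta_b)/\delta)$, which involves only true amplitudes. By (6), this part is at most $CJp_0R(m)\delta\le C$. Since $W$ is finite, $W\le C$, and (9) gives $\mathbb Ee_j^2\le C$.

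A wrong label changes an estimate by at most $\eta$. By (8), the MSE is at most $C\delta^2+C\eta^2\delta^{0.89}\le C\delta^2$.

Apart from labeling, the mean effort per epoch is at most $C\delta^{-2}(1+W+m^d\delta^{0.78})\le C\delta^{-2}$. Dividing by $Jm$ gives at most $Cp_0R(m)/(m\delta)$. Lemma 1 and $\log m\asymp\ell$ complete this case.

### 4) Dimension $d=1$: records

We show by induction that records at odd multiples of $2^k$ have error at most $\delta_k$. The initial records have error at most $\delta_{k_1}$. Since $t'$ is a multiple of $2^{k+1}$, the parent records have error at most $\delta_k$.

The cell holding $a$ at stage $t-1$ is flagged for $a$. Its reading at stage $t$ is therefore within $\gamma_a/10$ of $\theta_a$. There are two cases.

- If $\gamma_a>10\delta_k$, the reading is within $\gamma_a/5$ of $r_a$, so $b=a$ and the record is copied. When $\gamma_a=\infty$, the target $a$ is the only candidate.
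- If $\gamma_a\le10\delta_k$, the reading has error at most $\delta_k$, and $|r_b-r_a|\le4\delta_k$. Whether or not $b=a$, we have $\gamma_b\le10\delta_k$, so the reading is adopted.

This completes the induction, and $\delta_k\le\eta/10$ as part 2 requires.

The second case needs another target within distance $2h_k$ whose amplitude is within $12\delta_k$ of $\theta_a$. This has probability at most $Cp_0h_k\delta_k$. The chain of parents from $t$ back to $0$ uses each level at most once. The mean squared record error is thus at most
$$\delta_{k_1}^2+C\sum_{k\ge k_0}p_0h_k\delta_k^3\le Cp_0\delta^3(1+\ell m^{-1/4})\le Cp_0\delta^3.\tag{10}$$

We turn to the effort. A cell flagged for $a$ holds a target that was within $2h_k$ of $a$ at $t'$ and whose amplitude is within $2\ell2^{-k/3}+2\delta_k$ of $\theta_a$. Also
$$\gamma_a^{-2}\le9\sum_b\max(\delta_k,|\theta_a-\theta_b|)^{-2},$$
with $b$ ranging over the other targets in the same ball. Separate the flagged cells holding $a$ or $b$ from the rest, and use independence of the types. The mean effort of step 2 is then at most
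$$C\ell^2\,\frac{p_0h_k}{\delta_k}\Big(1+p_0h_k\big(\ell2^{-k/3}+\delta_k\big)\Big)\le C\ell^5\,\frac{p_0}\delta\,2^{11k/12}.$$
Here we used $p_0\delta2^{k/4}\le1$ for $k\le k_1$.

Level $k$ occurs once every $2^{k+1}$ stages. Summing over $k\ge k_0$ gives at most $C\ell^5m^{-1/12}p_0/\delta\le Cp_0/\delta$ per stage. Step 1 costs $C\sum_k2^{-k/3}$ per stage, and the initial probe costs $C\ell^2\delta^{-2}2^{-k_1/2}$ per stage. Both are at most $Cp_0/\delta$.

### 5) Dimension $d=1$: estimates

Singles, and couples that have not yet met, have only their record errors. By (8), crowds add at most $C\eta^2p_0\delta^{1.78}\le Cp_0\delta^3$ to twice the bound (10).

Consider a couple with record gap $g$ and amplitude gap $v$. Since $|g-|v||\le2\delta_{k_0}$, (7) gives $\psi_k(g)\asymp\psi_k(v)$ for all $k\le k_0$. If a comparison orders the two amplitudes correctly, the rearrangement inequality shows that the total squared error is at most that of the two records. Otherwise it is at most twice that amount plus $4v^2$. The conditional probability of a wrong order is at most $\exp(-\psi_k(g)v^2/4)$.

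The binary expansion contains at most one interval of each length. By (6), wrong orders add at most
$$C\sum_kp_0R(2^k)\int v^2e^{-c\psi_k(v)v^2}dv\le C\sum_kp_02^{k/2}\delta_k^3=Cp_0\delta^3\sum_k2^{-k/4}$$
to the MSE. Again by (6), the mean effort of the comparisons per stage is at most
$$C\sum_k2^{-k}p_0R(2^k)\int\psi_k\le C\,\frac{p_0}\delta\sum_k2^{-k/4}.$$
Both series converge. Together with (10), this proves the proposition. ∎

## Appendix E: Proofs of Lemma 2 and Corollary 1

*Lemma 2.* Cut the torus into $n$ slabs of width $L/n+O(1)$. In slab $j$, widened by a margin independent of $L$, start epochs at the stages congruent to $j$ modulo $n$. The rules are local, so for a wide enough margin the cells of the slab proper behave as they would on the full torus. The margins cost $o(Q)$.

At each stage, all phases of the epoch are now equally represented. The total demand is a sum of bounded, finitely dependent variables with mean at most $(s/2+o(1))Q$. By Chebyshev's inequality, it exceeds $sQ$ with probability $O(1/Q)$, where $\delta$ and $p_0$ are fixed.

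Whenever the budget would be exceeded, abandon all running epochs. Each slab then spends nothing and estimates zero until its next starting stage. The actual demand never exceeds the undisturbed demand, so a given epoch is abandoned with probability $O(1/Q)$. This does not affect the limiting MSE. ∎

*Corollary 1.* Spend $s/2$ on every cell at every stage and threshold the absolute values of these readings. Since $f$ vanishes near zero, each cell is misclassified with probability at most $2e^{-cs}\le2e^{-c'\ell^2}$.

The policy of Section III uses $\Psi$ only through stage $t-1$ to allocate at stage $t$, and only through stage $t$ to estimate. It can therefore run on the classified cells with the other half of the budget. Add misclassification to the exceptional event in part 1 of Appendix D. Its contribution to effort and error per cell remains $O(\delta^{10})$, so Proposition 3 and Lemma 2 apply as before. ∎

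## References

[1] G. Newstadt, D. Wei, and A. O. Hero III, "Resource-constrained adaptive search and tracking for sparse dynamic targets," arXiv:1404.2201, 2014.

[2] E. Bashan, R. Raich, and A. O. Hero III, "Optimal two-stage search for sparse targets using convex criteria," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[3] D. Wei and A. O. Hero III, "Performance guarantees for adaptive estimation of sparse signals," arXiv:1311.6360, 2013.

[4] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] R. M. Castro and E. Tánczos, "Are there needles in a moving haystack? Adaptive sensing for detection of dynamically evolving signals," arXiv:1702.07899, 2017.

[6] E. McCulloch and A. Nahum, "Bayesian tracking of a diffusing target in two and three dimensions," arXiv:2609.00144, 2026.

[7] L. J. Guibas, "The identity management problem: a short survey," in *Proc. Int. Conf. Information Fusion*, 2008.

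[8] I. Hwang, H. Balakrishnan, K. Roy, and C. Tomlin, "Multiple-target tracking and identity management with application to aircraft tracking," *J. Guidance, Control, and Dynamics*, vol. 30, 2007.

[9] D. Kunisky and J. Niles-Weed, "Strong recovery of geometric planted matchings," arXiv:2107.05567, 2021.

[10] A. Anagnostopoulos, R. Kumar, M. Mahdian, and E. Upfal, "Sorting and selection on dynamic data," *Theoret. Comput. Sci.*, vol. 412, 2011.

[11] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, 2006.

[12] D. B. Reid, "An algorithm for tracking multiple targets," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[13] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

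[14] A. Dvoretzky and P. Erdős, "Some problems on random walk in space," in *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 1951.

[15] T. Delmotte, "Parabolic Harnack inequality and estimates of Markov chains on graphs," *Rev. Mat. Iberoamericana*, vol. 15, 1999.

[16] M. T. Barlow, *Random Walks and Heat Kernels on Graphs*. Cambridge University Press, 2017.
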